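\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\cnorm}[1]{\|#1\|_{C}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sep}{sep}

\title{Optimal value functions for weakly coupled LQ systems:\\ two-sided worst-case estimates in the energy norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

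\begin{document}

\maketitle

\begin{abstract}
We study how much the optimal value function of a collection of continuous-time LQ problems can change when they are coupled along an undirected graph. The coupling strength $\ep$ is measured in the operator norm induced by the uncoupled value function. Let $r$ be the structured stability radius of the uncoupled optimal closed loop. For $\ep\le r/2$ we show that the worst-case relative change equals $\ep/s+(\ep/r)^2$ up to absolute constants, where $s\ge r$ is an explicit separation of neighboring subsystems. An upper estimate holds for all $\ep<r$. The constants do not depend on the graph or on the number, dimensions and data of the subsystems. Koltai and Junge observed that the value function might change strongly if a weak coupling destabilizes the closed loop. We prove that some coupling of no greater strength then must change it by a fixed factor, although the destabilizing coupling itself need not. If the strength is measured block by block, the guaranteed relative change for $k$ subsystems has exact order $1/\log k$.
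\end{abstract}

% === INTRO ===
\section{Introduction}

A large control system is often assembled from small subsystems whose optimal control problems are easy to solve. If the subsystems interact only weakly, one would like to use the sum of their optimal value functions in place of the true one, and their optimal feedbacks, together called the \emph{naive feedback}, in place of the true optimal feedback. This raises the question of how weak the interaction has to be.

For linear quadratic (LQ) problems, Koltai and Junge~\cite{KJ} bounded the derivative of the value function with respect to the coupling in terms of the separation of the closed-loop matrices. They showed that their bound is at least of order one when the coupling destabilizes the naive closed loop, and concluded that the value function might then change drastically. Since their estimate is a first-order upper bound, it neither shows that a change occurs nor controls a coupling of finite size. They also asked for estimates in terms of structured stability radii, and left open what happens for many subsystems.

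We answer these questions for continuous-time problems, with couplings measured in the energy norm defined by the uncoupled value function (Section~\ref{sec:setting}). Section~\ref{sec:main} states the main result and compares it with earlier perturbation bounds: for couplings of strength $\ep\le r/2$ on any undirected graph, the worst-case relative change of the value function is
\[
\frac{\ep}{s}+\Big(\frac{\ep}{r}\Big)^2
\]
up to absolute constants. Here $s$ is the least arithmetic mean, and $r$ the least geometric mean, of the frequency-wise stability margins of two neighboring subsystems. The number $r$ is also the structured stability radius. The second term is invisible to first-order analysis and can dominate by an arbitrarily large factor. Section~\ref{sec:upper} proves the upper estimate. Section~\ref{sec:lower} proves the lower one, which turns ``might change'' into ``must change, for some coupling of no greater strength''. Section~\ref{sec:k} finds the sharp dependence of this statement on the number of subsystems in the block-wise norm of~\cite{KJ}. Finally, Section~\ref{sec:mixed} shows that as long as the relative change stays bounded, the mixed derivatives of the value function are controlled by the separation of the subsystems alone. The value function can thus change substantially and still remain weakly coupled.

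% === SETTING ===
\section{The optimal value function, couplings and the energy norm}\label{sec:setting}

Consider $k$ uncoupled subsystems with states $x_i\in\R^{n_i}$, $n=n_1+\dots+n_k$, that is,
\[
\dot x=Ax+Bu,\qquad J(x_0,u)=\int_0^\infty x^TQx+u^TRu\,dt,
\]
with real block diagonal matrices $A,B,Q,R$. Throughout, $Q$ and $R$ are symmetric positive definite (spd) and $(A,B)$ is stabilizable. Put $G=BR^{-1}B^T$. The optimal value function is $V(x)=x^TPx$, where $P$ is the unique spd solution of
\begin{equation}\label{eq:ric}
A^TP+PA-PGP+Q=0;
\end{equation}
see~\cite{LR95}. The matrix $P$ is block diagonal, and the naive closed-loop matrix $F=A-GP=\diag(F_1,\dots,F_k)$ is Hurwitz.

We measure states in the \emph{energy norm} $V(x)^{1/2}$. Equivalently, we pass to the coordinates $P^{1/2}x$, which preserves the block structure. \emph{From now on $P=I$}, and $\|\cdot\|$ denotes the Euclidean and the spectral norm. A perturbation $\delta A$ in the original coordinates becomes $E=P^{1/2}\delta A\,P^{-1/2}$. By~\eqref{eq:ric},
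\begin{equation}\label{eq:diss}
F=A-G=-A^T-Q,\qquad F+F^T=-N,\qquad N:=Q+G>0 .
\end{equation}
Hence $\|e^{Ft}\|\le1$ for $t\ge0$, and the resolvent $\Phi(z)=(zI-F)^{-1}=\diag(\Phi_i(z))$ satisfies
\begin{equation}\label{eq:energy}
\re x^*\Phi(z)x=(\re z)\,\|\Phi(z)x\|^2+\tfrac12\|N^{1/2}\Phi(z)x\|^2\qquad(\re z\ge0,\ x\in\C^n).
\end{equation}

\begin{definition}[Couplings]
A coupling graph is a nonempty symmetric set $\Gamma\subset\{1,\dots,k\}^2$; loops $(i,i)$ are allowed. A real or complex block matrix $E=(E_{ij})$ is admissible if $E_{ij}=0$ for $(i,j)\notin\Gamma$. It is destabilizing if $F+E$ is not Hurwitz.
\end{definition}

For real $E$ with $(A+E,B)$ stabilizable, let $V_E(x)=x^TP_Ex$ be the optimal value function with $A+E$ in place of $A$. Its \emph{relative change} is
\[
\eta(E)=\max\{\|P_E\|,\|P_E^{-1}\|\}-1 .
\]
This is the least $\eta$ with $(1+\eta)^{-1}V\le V_E\le(1+\eta)V$ on $\R^n$, a description that does not depend on coordinates. If $(A+E,B)$ is not stabilizable, we set $\eta(E)=\infty$. Our object is the worst case
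\[
\Omega(\ep)=\sup\{\eta(E)\mid E\text{ real and admissible},\ \|E\|\le\ep\}.
\]
We write $\Delta=P_E-I$, so that $\|\Delta\|\le\eta(E)$. Subtracting the two Riccati equations gives
\begin{equation}\label{eq:delta}
(F+E)^T\Delta+\Delta(F+E)+E+E^T=\Delta G\Delta .
\end{equation}

% === MAIN RESULT ===
\section{Weakly coupled LQ systems --- a two-sided estimate}\label{sec:main}

For $\omega\in\R$ let $\sigma_i(\omega)=\|\Phi_i(\iu\omega)\|^{-1}$ be the smallest singular value of $\iu\omega I-F_i$. This function is positive, $1$-Lipschitz, and tends to infinity with $|\omega|$. We denote by $u_i,v_i$ unit vectors with
\[
(\iu\omega I-F_i)v_i=\sigma_i(\omega)u_i,\qquad v_i^Tv_i\ge0,
\]
chosen real if $\omega=0$. The second condition is a choice of phase. We also regard $u_i,v_i$ as vectors in $\C^n$ supported in block $i$.

\begin{definition}[Radius and separation of a coupling graph]
\[
r=\min_{(i,j)\in\Gamma}\ \min_{\omega\in\R}\sqrt{\sigma_i(\omega)\sigma_j(\omega)},\qquad
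s=\min_{(i,j)\in\Gamma}\ \min_{\omega\in\R}\frac{\sigma_i(\omega)+\sigma_j(\omega)}2 .
\]
\end{definition}

Both numbers are computed from pairs of uncoupled subsystems. They satisfy $r_0\le r\le s$, where $r_0=\min_{i,\omega}\sigma_i(\omega)$ is the unstructured stability radius of $F$~\cite{HP86}. The next lemma keeps the degree of the graph out of our constants. Its Fourier argument is a standard device, cf.~\cite{BDM83}.

\begin{lemma}\label{lem:schur}
Let $a_i,b_j>0$ satisfy $a_ib_j\ge r^2$ for all $(i,j)\in\Gamma$, and put $D_a=\diag(a_iI_{n_i})$, $D_b=\diag(b_jI_{n_j})$. Then $\|D_a^{-1/2}ED_b^{-1/2}\|\le\|E\|/r$ for every admissible $E$.
\end{lemma}
\begin{proof}
For $y\ge0$ we have $e^{-y}=\int_\R e^{\iu ty}\frac{dt}{\pi(1+t^2)}$. Taking $y=\log(\sqrt{a_ib_j}/r)$ in each block $(i,j)\in\Gamma$ gives
\[
rD_a^{-1/2}ED_b^{-1/2}=\int_\R r^{-\iu t}D_a^{\iu t/2}ED_b^{\iu t/2}\,\frac{dt}{\pi(1+t^2)} .
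\]
This is an average of matrices of norm $\|E\|$.
\end{proof}

Let $D=D(\omega)=\diag(\sigma_i(\omega)I_{n_i})$. It commutes with $\Phi(\iu\omega)$, and $\|D\Phi(\iu\omega)\|=1$. Hence, for admissible~$E$,
\begin{equation}\label{eq:smallgain}
\|D^{-1/2}E\,\Phi(\iu\omega)D^{1/2}\|\le\|E\|/r .
\end{equation}

\begin{proposition}\label{prop:radius}
The least norm of an admissible destabilizing complex matrix is $r$. Among real matrices, the least norm lies in $[r,6r]$.
\end{proposition}

Formulae of this kind for block diagonal matrices are due to Karow, Hinrichsen and Pritchard~\cite{KHP06}. A short proof of the version needed here is in the appendix. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be any coupling graph.
\begin{enumerate}[a)]
\item For $0<\ep<r$ and $\theta=\ep/r$,
\begin{equation}\label{eq:main}
\max\Big\{\frac{\ep}{6s},\ \frac{\theta^2}{70}\Big\}\ \le\ \Omega(\ep)\ \le\ \frac{28\,\ep}{s}+\frac{43\,\theta^2}{(1-\theta)^4}.
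\end{equation}
In particular, for $\ep\le r/2$ the ratio of $\Omega(\ep)$ to $\ep/s+\ep^2/r^2$ lies between two positive absolute constants.
\item If an admissible matrix of norm at most $\ep$ is destabilizing, then there is a real admissible $E$ with $\|E\|\le\ep$ and $\eta(E)\ge1/70$. It can be chosen to involve at most two subsystems.
\end{enumerate}
\end{theorem}

Since $s\ge r$, it follows that along any sequence of systems, graphs and strengths, $\Omega(\ep)\to0$ if and only if $\ep/r\to0$. We have not optimized the constants.

\begin{remark}\label{rem:compare}\quad
\begin{enumerate}[a)]
\item The estimate of~\cite{KJ} reads $\fnorm{\Delta}\le2\fnorm{P}\fnorm{E}/\sep(F,-F^T)+O(\fnorm{E}^2)$, and its block-wise version has the denominators
$\sep(F_j,-F_i^T)=\min_{X\ne0}\fnorm{F_i^TX+XF_j}/\fnorm{X}$.
Taking $X=u_iu_j^*$ shows that the least of these over $\Gamma$ is at most $2s$. So, up to an absolute constant and the change of norm, the linear term in~\eqref{eq:main} is no larger than theirs. Theorem~\ref{thm:main} adds control of the remainder and a matching lower bound.
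\item Local and non-local bounds for unstructured perturbations of~\eqref{eq:ric} are given in~\cite{KPC86,KH90,Sun98}. The non-local bound of~\cite{KPC86} requires $\fnorm{E}<\sep(F,-F^T)/2\le r_0$, whereas $r/r_0$ can be arbitrarily large (Example~\ref{ex:second}). For discrete time, more recent bounds use the closed-loop decay rate~\cite{MTR19}, powers of $\|P\|$~\cite{SF20,PSAB21}, or the unstructured stability radius~\cite{NBS26}. These bounds do not use a coupling graph. Conversely, they allow perturbations of $B$, which we do not treat.
\item Expansions of $P_E$ in a weak coupling go back to~\cite{KPCD69}. The works~\cite{SLQWA23,SSGK23} concern decay with the graph distance and the approximations it permits, rather than the dependence on the coupling strength.
\item Let $\chi^2$ be the condition number of $P$ in the original coordinates. The worst case over admissible $\delta A$ of Euclidean operator norm at most $\ep$ lies between $\Omega(\ep/\chi)$ and $\Omega(\chi\ep)$. If one such $\delta A$ destabilizes, then $r\le\chi\ep$, so this worst case is at least $1/(70\chi^4)$. A uniform upper bound is impossible without a normalization. For $A=-I_2$, $B=0$, $Q=\diag(2,2\lambda)$ and $\delta A=\ep e_1e_2^T$, the closed loop does not depend on $\lambda$, but the value at $e_2$ changes from $\lambda$ to $\lambda+\ep^2/2$.
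\end{enumerate}
\end{remark}

% === UPPER ===
\section{Coupling-adapted upper estimates}\label{sec:upper}

We first reduce both sides of the comparison between $V_E$ and $V$ to the cost of the naive feedback. If $E$ is real and $F+E$ is Hurwitz, this cost is $x^TH_Ex$, where
\begin{equation}\label{eq:H}
(F+E)^TH_E+H_E(F+E)=-N .
\end{equation}
The first inequality below is classical~\cite{Kle68}. The second is the same argument for the dual Riccati equation.

\begin{lemma}\label{lem:sandwich}
If $E$ is real and $F+E$ and $F-E^T$ are Hurwitz, then $P_E\le H_E$ and $P_E^{-1}\le H_{-E^T}$.
\end{lemma}
\begin{proof}
The naive feedback stabilizes $(A+E,B)$, so $P_E$ exists, and $P_E\le H_E$ by optimality. The matrix $S=P_E^{-1}$ satisfies $S(A+E)^T+(A+E)S-G+SQS=0$. By~\eqref{eq:diss}, $M:=F-E^T=-(A+E)^T-Q$. Hence
\[
M^TS+SM=-N+(S-I)Q(S-I)\ \ge\ M^TH_{-E^T}+H_{-E^T}M .
\]
As $M$ is Hurwitz, $S\le H_{-E^T}$.
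\end{proof}

The linear part of $H_E$ is governed by the Lyapunov operator $\LL(X)=-F^TX-XF$.

\begin{proposition}\label{prop:sep}
For every admissible $S$ we have $\|\LL^{-1}(S)\|\le14\|S\|/s$.
\end{proposition}

If $\Gamma$ contains all loops, then $s=r_0$ and such a bound follows from Wei's inequality $\|e^{Ft}\|\le e^{\pi/2-r_0t}$~\cite{Wei21}. In general, $s$ is a variant of Varah's pseudospectral separation~\cite{Var79} and may be far larger than $r_0$. The proof bends the contour in Rosenblum's formula~\cite{Ros56}, separately for each edge.

\begin{proof}
Let $X=\LL^{-1}(S)=\int_0^\infty e^{F^Tt}Se^{Ft}dt$. By Plancherel's theorem,
\[
X_{ij}=\frac1{2\pi\iu}\int_{\iu\R}(-zI-F_i^T)^{-1}S_{ij}\,\Phi_j(z)\,dz .
\]
Put $h_j(\omega)=\frac12\max\{s-\sigma_j(\omega),0\}$. This function has compact support, is $\frac12$-Lipschitz, and is at most $s/2$. Fix $(i,j)\in\Gamma$. If $\sigma_j(\omega)<s$, then $\sigma_i(\omega)>s$ and $h_i(\omega)=0$; the same holds with $i$ and $j$ exchanged. Consequently both resolvents exist at $z=\iu\omega+t(h_j(\omega)-h_i(\omega))$ for $0\le t\le1$, and we may move the contour from $t=0$ to $t=1$.

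Define block diagonal functions of $\omega$ by
\[
U_j=\mathbf 1_{\{\sigma_j\ge s\}}\Phi_j(\iu\omega),\qquad
Y_j=\mathbf 1_{\{\sigma_j<s\}}(1-\iu h_j')\,\Phi_j(\iu\omega+h_j),\qquad
\Lambda_j=h_jI_{n_j}.
\]
Where $\sigma_j<s$, the first resolvent on the new contour is the adjoint of $\Phi_i(\iu\omega-h_j)=\sum_{m\ge0}h_j^mU_i^{m+1}$. Where $\sigma_i<s$, we expand the second resolvent in the same way. Since $h_j'=0$ almost everywhere on $\{h_j=0\}$, we obtain, for all blocks at once,
\begin{equation}\label{eq:contour}
X=\frac1{2\pi}\int_\R\Big(U^*SU+\sum_{m\ge0}\big[(U^{m+1})^*SY\Lambda^m+(Y\Lambda^m)^*SU^{m+1}\big]\Big)d\omega .
\end{equation}
We have $\|U\|\le1/s$ and $\|\Lambda\|\le s/2$. By~\eqref{eq:diss}, $\|\Phi_j(\iu\omega+h)\|\le(h^2+\sigma_j^2)^{-1/2}$ for $h\ge0$. Moreover, $s-h_j=h_j+\sigma_j$ where $\sigma_j<s$. The resolvent identity
\[
\Phi_j(\iu\omega+h)=\big(I+(s-h)\Phi_j(\iu\omega+h)\big)\Phi_j(\iu\omega+s)
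\]
therefore gives
\[
\|Ux\|\le2\|\Phi(\iu\omega+s)x\|,\qquad
\|Yx\|\le\tfrac{\sqrt5}2(1+\sqrt2)\|\Phi(\iu\omega+s)x\|\le3\|\Phi(\iu\omega+s)x\| .
\]
Finally, $\frac1{2\pi}\int\|\Phi(\iu\omega+s)x\|^2d\omega=\int_0^\infty e^{-2st}\|e^{Ft}x\|^2dt\le\|x\|^2/(2s)$. For unit vectors $x,y$, \eqref{eq:contour} and the Cauchy--Schwarz inequality now yield
\[
|y^*Xx|\le\Big(4+12\sum_{m\ge0}2^{-m}\Big)\frac{\|S\|}{2s}=\frac{14\|S\|}{s}.\qedhere
\]
\end{proof}

For the higher-order terms we need a resolvent estimate along a curve that may come arbitrarily close to the imaginary axis.

\begin{lemma}\label{lem:curve}
Let $\tau:\R\to[r,\infty)$ be $1$-Lipschitz and $h=r^2/\tau$. Then for all $x\in\C^n$,
\[
\frac1{2\pi}\int_\R h(\omega)\,\|\Phi(\iu\omega+h(\omega))x\|^2\,d\omega\le2\|x\|^2 .
\]
\end{lemma}
\begin{proof}
The measure $d\mu(\lambda)=\frac1{2\pi}\|N^{1/2}\Phi(\iu\lambda)x\|^2d\lambda$ has mass $\int_0^\infty\|N^{1/2}e^{Ft}x\|^2dt=\|x\|^2$. The function $\re x^*\Phi(z)x$ is bounded and harmonic in the right half-plane and continuous up to the boundary. It is thus the Poisson integral of its boundary values, and~\eqref{eq:energy} gives
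\[
h\|\Phi(\iu\omega+h)x\|^2\le\re x^*\Phi(\iu\omega+h)x=\int_\R\frac{h(\omega)}{h(\omega)^2+(\omega-\lambda)^2}\,d\mu(\lambda).
\]
Fix $\lambda$ and integrate the kernel in $\omega$. For $|\omega-\lambda|\le\tau(\lambda)/2$ we have $2/3\le h(\omega)/h(\lambda)\le2$. There the kernel is at most $2h(\lambda)/(h(\lambda)^2+(\omega-\lambda)^2)$, which contributes at most $2\pi$. Elsewhere it is at most $r/(\omega-\lambda)^2$, which contributes $4r/\tau(\lambda)\le4$. Since $2\pi+4\le4\pi$, the claim follows.
\end{proof}

\begin{proof}[Proof of the upper estimate in Theorem~\ref{thm:main}]
A subsystem that lies on no edge is not affected by the coupling, so we may assume that there is none. Let $E$ be real and admissible with $\|E\|\le\ep<r$. The same then holds for $-E^T$. By Proposition~\ref{prop:radius} and Lemma~\ref{lem:sandwich}, it suffices to bound $\|H_E-I\|$ by the right-hand side of~\eqref{eq:main}.

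Write $\Phi=\Phi(\iu\omega)$ and $\Psi=\Phi(\iu\omega+r)$. Define $T_m:\C^n\to L^2(\R,\frac{d\omega}{2\pi};\C^n)$ by
\[
(T_mx)(\omega)=N^{1/2}\Phi(E\Phi)^mx .
\]
We claim that
\begin{equation}\label{eq:Tm}
\|T_m\|\le(1+4m)\theta^m .
\end{equation}
The map $T_0$ is an isometry. For $m\ge1$ we split the last resolvent as $\Phi x=\Psi x+y$ with $y=r\Psi\Phi x$, so that
\begin{equation}\label{eq:split}
T_mx=N^{1/2}\Phi(E\Phi)^{m-1}E\Psi x+N^{1/2}\Phi(E\Phi)^{m-1}Ey .
\end{equation}
The first term equals $\int_0^\infty e^{-(r+\iu\omega)t}\,(T_{m-1}Ee^{Ft}x)(\omega)\,dt$. By Minkowski's inequality, its $L^2$ norm is at most $\theta\|T_{m-1}\|\|x\|$.

For the second term put
\[
\tau_j(\omega)=\min_{i:(i,j)\in\Gamma}\sigma_i(\omega),\qquad w_j=r^2/\tau_j,\qquad W=\diag(w_jI_{n_j}).
\]
Then $w_j\le\sigma_j$, and $\sigma_iw_j\ge r^2$ on $\Gamma$. The second term factors as
\[
\big(N^{1/2}\Phi D^{1/2}\big)\big(D^{-1/2}E\Phi D^{1/2}\big)^{m-1}\big(D^{-1/2}EW^{-1/2}\big)W^{1/2}y .
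\]
By~\eqref{eq:energy}, $\|N^{1/2}\Phi D^{1/2}\xi\|^2=2\re\xi^*D\Phi\xi\le2\|\xi\|^2$. Together with~\eqref{eq:smallgain} and Lemma~\ref{lem:schur}, this bounds the term pointwise by $\sqrt2\,\theta^m\|W^{1/2}y\|$. With $h_j=\min\{w_j,r\}=r^2/\max\{\tau_j,r\}$ we have
\begin{equation}\label{eq:weight}
w_j\|y_j\|^2\le4h_j\|\Phi_j(\iu\omega+h_j)x_j\|^2 .
\end{equation}
Indeed, if $w_j\ge r$, then $h_j=r$ and $w_j\|y_j\|^2\le w_jr^2\sigma_j^{-2}\|\Psi_jx_j\|^2\le r\|\Psi_jx_j\|^2$. If $w_j<r$, then $h_j=w_j\le\sigma_j$. In that case $\|r\Psi\|\le1$ and the resolvent identity give $\|y_j\|\le\|\Phi_j(\iu\omega)x_j\|\le2\|\Phi_j(\iu\omega+h_j)x_j\|$.

Applying Lemma~\ref{lem:curve} to~\eqref{eq:weight} in each block, we get $\|W^{1/2}y\|_{L^2}^2\le8\|x\|^2$. Thus~\eqref{eq:split} gives $\|T_m\|\le\theta\|T_{m-1}\|+4\theta^m$, and~\eqref{eq:Tm} follows by induction.

Let $T=\sum_mT_m$. By~\eqref{eq:smallgain}, $(Tx)(\omega)=N^{1/2}(\iu\omega I-F-E)^{-1}x$, so $H_E=T^*T$ by Plancherel's theorem. The linear part $X=T_0^*T_1+T_1^*T_0$ is the derivative of $H_{tE}$ at $t=0$. Differentiating~\eqref{eq:H} shows that $\LL(X)=E+E^T$, and Proposition~\ref{prop:sep} gives $\|X\|\le28\ep/s$. The remainder satisfies
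\begin{align*}
\|H_E-I-X\|&\le\sum_{l+m\ge2}(1+4l)(1+4m)\theta^{l+m}=\frac{(1+3\theta)^2}{(1-\theta)^4}-1-10\theta\\
&=\frac{43\theta^2-56\theta^3+39\theta^4-10\theta^5}{(1-\theta)^4}\le\frac{43\theta^2}{(1-\theta)^4}.\qedhere
\end{align*}
\end{proof}

% === LOWER ===
\section{Lower estimates and destabilized systems}\label{sec:lower}

The right-hand side of~\eqref{eq:delta} is positive semidefinite. The left-hand side does not change if $F+E$ is replaced by $F+E-\iu\omega I$ and its transpose by the adjoint. Hence, for real $E$, $\omega\in\R$ and $x\in\C^n$,
\begin{equation}\label{eq:test}
-\re x^*Ex\ \le\ \eta(E)\,\|x\|\,\|(\iu\omega I-F-E)x\| ,
\end{equation}
provided $\eta(E)<\infty$. If $\eta(E)=\infty$, the lower bounds below are trivial. We therefore look for couplings that withdraw energy from a vector $x$ and leave it an approximate eigenvector.

With Section~\ref{sec:k} in mind, we use the coupling-adapted norm $\cnorm{E}=\max_{i,j}\fnorm{E_{ij}}$ of~\cite{KJ}. Real parts of matrices are taken entrywise. Our choice of phases gives
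\begin{equation}\label{eq:phase}
\fnorm{\re(v_iv_j^*)}\le1,\qquad v_i^*\re(v_iv_j^*)v_j=\tfrac12\big(1+(v_i^Tv_i)(v_j^Tv_j)\big)\ge\tfrac12,
\end{equation}
and the latter expression equals $1$ for real vectors.

\begin{lemma}\label{lem:clique}
Let $J$ be a set of $m\ge2$ indices, $\omega\in\R$, $\ep>0$ and $\bar\sigma=\max_{i\in J}\sigma_i(\omega)$. There is a real $E$, supported on the blocks $(i,j)$ with distinct $i,j\in J$, such that $\cnorm{E}\le\ep$ and
\[
\eta(E)\ge\frac{(m-1)\ep}{2\bar\sigma+2(m-1)\ep}.
\]
\end{lemma}
\begin{proof}
Take $E_{ij}=-\ep\re(v_iv_j^*)$ on these blocks and $x=\sum_{i\in J}v_i$. Then $\|x\|=\sqrt m$, and $-\re x^*Ex\ge\ep m(m-1)/2$ by~\eqref{eq:phase}. Also $\|(\iu\omega I-F-E)x\|\le\sqrt m\,(\bar\sigma+(m-1)\ep)$. Now apply~\eqref{eq:test}.
\end{proof}

The quadratic term requires a non-symmetric coupling. To keep it real we use the following fact, which is proved in the appendix.

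\begin{lemma}\label{lem:real}
Let $v\in\C^{n_j}$ be a unit vector with $\|(\iu\omega I-F_j)v\|\le|\omega|/3$. For every complex unit vector $u$, of any dimension, there is a real matrix $M$ with $Mv=u$ and $\fnorm{M}\le\sqrt6$.
\end{lemma}

\begin{lemma}\label{lem:star}
Fix $\omega\in\R$ and write $\sigma_l=\sigma_l(\omega)$. Let $J$ be a set of indices and $j\notin J$, with $\sigma_j\le\sigma_i$ for all $i\in J$. Let $0<b\le\min\{1,\sum_{i\in J}\ep/\sigma_i\}$. There is a real $E$, supported on the blocks $(i,j)$ and $(j,i)$ with $i\in J$, such that $\cnorm{E}\le\ep$ and
\[
\eta(E)\ge\tfrac1{70}\min\{1,\ep b/\sigma_j\}.
\]
\end{lemma}
\begin{proof}
Choose $t_i\in[0,\ep/(8\sigma_i)]$, $i\in J$, with sum $t=b/8$. We work at a frequency $\omega'$, with $\sigma_l'=\sigma_l(\omega')$ and with the vectors $u_l,v_l$ taken at $\omega'$.

\emph{Case 1: $|\omega|\ge3\sigma_j$.} Let $\omega'=\omega$, so $t_i\sigma_i'\le\ep/8$. Lemma~\ref{lem:real} gives real matrices $M_i$ with $M_iv_j=u_i$ and $\fnorm{M_i}\le\sqrt6$.

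\emph{Case 2: $|\omega|<3\sigma_j$.} Let $\omega'=0$. Then $\sigma_l'\le4\sigma_l$ for $l\in J\cup\{j\}$, so $t_i\sigma_i'\le\ep/2$. All vectors are real, and we put $M_i=u_iv_j^T$.

In both cases define
\[
E_{ij}=t_i\sigma_i'M_i,\qquad E_{ji}=-\ep\re(v_jv_i^*),\qquad x=v_j+\sum_{i\in J}t_iv_i .
\]
Then $\cnorm{E}\le\ep$ and $\|x\|\le\sqrt{1+t^2}<1.01$. For $i\in J$, block $i$ of $(\iu\omega'I-F-E)x$ is $t_i\sigma_i'u_i-t_i\sigma_i'u_i=0$. Block $j$ has norm at most $\sigma_j'+\ep t$. Moreover,
\[
-\re x^*Ex\ \ge\ \sum_{i\in J}t_i\big(\ep\,v_j^*\re(v_jv_i^*)v_i-t_i\sigma_i'\big).
\]
By~\eqref{eq:phase}, this is at least $3\ep t/8$ in Case~1 and at least $\ep t/2$ in Case~2. With $\xi=\ep b/\sigma_j$, inequality~\eqref{eq:test} gives
\[
1.01\,\eta(E)\ge\frac{3\xi}{64+8\xi}\quad\text{in Case 1},\qquad
1.01\,\eta(E)\ge\frac{\xi}{64+2\xi}\quad\text{in Case 2}.
\]
Both fractions are at least $\min\{1,\xi\}/66$.
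\end{proof}

\begin{proof}[Proof of the remaining assertions of Theorem~\ref{thm:main}]
We prove the lower estimate in~\eqref{eq:main} for all $0<\ep\le r$, using couplings on a single edge. Part b) then follows from the case $\ep=r$ and Proposition~\ref{prop:radius}. Note that $\|E\|\le\cnorm{E}$ if $E$ is supported on two blocks $(i,j)$ and $(j,i)$.

Let $(i,j)$ and $\omega$ attain $s$. If $i\ne j$, Lemma~\ref{lem:clique} with $J=\{i,j\}$ gives $\eta(E)\ge\ep/(4s+2\ep)$. If $i=j$, take $E_{ii}=-\ep I$ and $x=v_i$ in~\eqref{eq:test} to get $\eta(E)\ge\ep/(s+\ep)$. As $\ep\le s$, both bounds are at least $\ep/(6s)$.

Now let $(i,j)$ and $\omega$ attain $r$, with $\sigma_j\le\sigma_i$. If $i=j$, then $s=r$ and the preceding bound exceeds $\theta^2/70$. Otherwise $\sigma_i\ge r\ge\ep$, and we apply Lemma~\ref{lem:star} with $J=\{i\}$ and $b=\ep/\sigma_i$, for which $\ep b/\sigma_j=\theta^2$.
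\end{proof}

\paragraph{Examples.}
Consider two scalar subsystems with
\[
A=0,\qquad B=I,\qquad Q=R^{-1}=\diag(1,\alpha),\qquad 0<\alpha<1,
\]
and $\Gamma=\{(1,2),(2,1)\}$. Then $P=I$, $F=-Q$, and $r_0=\alpha$, $r=\sqrt\alpha$, $s=(1+\alpha)/2$.

\begin{example}\label{ex:second}
The quadratic term can dominate. Let $E=\ep e_1e_2^T$ with $\ep=\theta\sqrt\alpha$ and fixed $\theta\in(0,1)$. The Riccati equation for $P_E=\left(\begin{smallmatrix}p_1&q\\q&p_2\end{smallmatrix}\right)$ reads
\[
p_1^2=1-\alpha q^2,\qquad q=\frac{\ep p_1}{p_1+\alpha p_2},\qquad\alpha(p_2^2-1)=2\ep q-q^2 .
\]
Thus $0<q<\ep$ and $p_2^2\le1+\theta^2$. As $\alpha\to0$ we get $p_1\to1$ and $q/\ep\to1$, hence $P_E\to\diag(1,\sqrt{1+\theta^2})$. The first-order term, of norm $\ep/(1+\alpha)$, tends to zero.
\end{example}

\begin{example}
The destabilizing coupling itself may leave the value function almost unchanged. For $E=\ep(e_1e_2^T+e_2e_1^T)$, substitution shows that
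\[
P_E=\begin{pmatrix}\sqrt{1+q^2}&q\\q&\sqrt{1+q^2}\end{pmatrix},\qquad q=\frac{2\ep}{1+\alpha}.
\]
For $\ep=\sqrt\alpha$ the matrix $F+E$ is singular, while $\eta(E)\le2q\le4\sqrt\alpha$. So the passage to another coupling in Theorem~\ref{thm:main}\,b) is necessary.
\end{example}

\begin{example}
No finite upper estimate holds in general at $\ep=r$. The data $A=-\diag(1,\alpha)$, $B=0$, $Q=-2A$ give the same $P$, $F$ and $r$. The symmetric coupling of norm $\sqrt\alpha$ now makes the system unstabilizable, so $\Omega(r)=\infty$.
\end{example}

% === NUMBER OF SUBSYSTEMS ===
\section{The block-wise norm and the number of subsystems}\label{sec:k}

The number $k$ does not appear in Theorem~\ref{thm:main}. In the norm $\cnorm{\cdot}$, however, many small blocks can combine to destabilize the system. In that norm, Koltai and Junge~\cite{KJ} could only show that their upper bound for $\cnorm{\Delta}/\cnorm{P}$ is at least $1/(k-1)$. For the actual relative change $\eta$, and still in energy coordinates, the right order is $1/\log k$. Let $\ell_k=1+\frac12+\dots+\frac1k$.

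\begin{theorem}\label{thm:k}
Let $k\ge2$ and $\Gamma=\{(i,j)\mid i\ne j\}$.
\begin{enumerate}[a)]
\item If an admissible $E_0$ with $\cnorm{E_0}\le\ep$ is destabilizing, then there is a real admissible $E$ with $\cnorm{E}\le\ep$ and $\eta(E)\ge\min\{1/140,\,1/(6\ell_k)\}$.
\item For each $k\ge4$ there are $k$ scalar subsystems and an $\ep>0$ such that a real admissible $E_0$ with $\cnorm{E_0}=\ep$ is destabilizing, but $\eta(E)\le8\pi/\ell_k$ for all real $E$ with $\cnorm{E}\le\ep$.
\end{enumerate}
\end{theorem}
\begin{proof}
a) For some $t\in(0,1]$, the matrix $F+tE_0$ has an eigenvalue $\iu\omega$ with eigenvector $x$. Number the subsystems so that $\sigma_1\le\dots\le\sigma_k$ at this frequency. Block $i$ of the eigenvalue equation gives $(\sigma_i+\ep)\|x_i\|\le\ep\sum_j\|x_j\|$. Hence $\sum_i\ep/(\sigma_i+\ep)\ge1$, and so
\[
\sum_{i=2}^k\frac\ep{\sigma_i}\ \ge\ \frac{\sigma_1}{\sigma_1+\ep}.
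\]
If $\sigma_1\le\ep$, Lemma~\ref{lem:star} with $j=1$, $J=\{2,\dots,k\}$ and $b=\sigma_1/(2\ep)$ gives $\eta(E)\ge1/140$. Otherwise the sum is at least $1/2$, so $(m-1)\ep/\sigma_m\ge1/(2\ell_k)$ for some $m\ge2$. Lemma~\ref{lem:clique} with $J=\{1,\dots,m\}$ then gives $\eta(E)\ge1/(4\ell_k+2)\ge1/(6\ell_k)$.

b) Let $A=0$, $B=I$ and $Q=R^{-1}=\diag(1,2,\dots,k)$, so that $P=I$ and $F=-Q$. Put $\ep=2/\ell_k\le1$, and let all off-diagonal entries of $E_0$ equal $\ep$. For $x_i=1/(i+\ep)$ we have $c:=\sum_ix_i\ge\ell_k/2$ and $x^T(F+E_0)x=\ep c^2-c\ge0$. The symmetric matrix $F+E_0$ is therefore not Hurwitz.

Let $E$ be real with $|E_{ij}|\le\ep$. The control $u=-(Q+E)x$ produces the trajectory $x(t)=e^{-Qt}x(0)$, with running cost
\[
2x^TQx+2x^TEx+\|Q^{-1/2}Ex\|^2\le2x^TQx+(2\ep+\ep^2\ell_k)\Big(\sum_i|x_i|\Big)^2 .
\]
Integrating and using Hilbert's inequality, we obtain
\[
V_E(x(0))\le\|x(0)\|^2+4\ep\sum_{i,j}\frac{|x_i(0)||x_j(0)|}{i+j}\le(1+4\pi\ep)\|x(0)\|^2 .
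\]
Multiplying $E^TP_E+P_EE-P_EQP_E+Q=0$ by $P_E^{-1}$ on both sides shows that $P_E^{-1}=P_{-E^T}$. The same bound thus holds for $P_E^{-1}$, and $\eta(E)\le4\pi\ep$.
\end{proof}

% === MIXED DERIVATIVES ===
\section{The coupling of the optimal value function}\label{sec:mixed}

The mixed second derivatives of $V_E$ are twice the off-diagonal blocks of $P_E$. In a nonlinear numerical example, Koltai and Junge~\cite{KJ} noticed that the value function changed greatly but stayed close to an uncoupled function. Example~\ref{ex:second} behaves in the same way. The next theorem explains this for LQ problems. Let $\diag(P_E)$ denote the block diagonal part of $P_E$.

\begin{theorem}\label{thm:mixed}
Let $k\ge2$ and $\Gamma=\{(i,j)\mid i\ne j\}$. For every real $E$ with $\eta(E)<\infty$, destabilizing or not,
\[
\|P_E-\diag(P_E)\|\le56\,(1+\eta(E))^7\,\frac{\|E\|}s .
\]
In particular, for admissible $E$ with $\|E\|\le r/2$, the left-hand side is at most an absolute constant times $\|E\|/s$.
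\end{theorem}
\begin{proof}
We remove the term $\Delta G\Delta$ from~\eqref{eq:delta} by the classical substitution that block diagonalizes the uncoupled Hamiltonian matrix. Let $K$ solve $FK+KF^T=-G$. It is block diagonal, and $0\le K\le I$ because $F(I-K)+(I-K)F^T=-Q$. Put $\kappa=1+\eta(E)$ and $M=I+K\Delta$, so $\|M\|\le\kappa$. Since $I+K^{1/2}\Delta K^{1/2}\ge\kappa^{-1}I$, the matrix $M$ is invertible, with
\[
M^{-1}=I-K^{1/2}(I+K^{1/2}\Delta K^{1/2})^{-1}K^{1/2}\Delta,\qquad\|M^{-1}\|\le1+\kappa(\kappa-1)\le\kappa^2 .
\]
The matrix $Z=\Delta M^{-1}$ satisfies $ZM=M^TZ=\Delta$. By~\eqref{eq:delta},
\[
M^T\LL(Z)M=\LL(\Delta)+\Delta G\Delta=E^TP_E+P_EE,
\]
and hence $\|\LL(Z)\|\le2\kappa^5\|E\|$.

Let $\Sigma=\diag(\pm I_{n_i})$ with any choice of signs. Conjugation by $\Sigma$ commutes with $\LL$. Thus $\LL(Z-\Sigma Z\Sigma)$ has zero diagonal blocks and norm at most $4\kappa^5\|E\|$. Proposition~\ref{prop:sep} gives $\|Z-\Sigma Z\Sigma\|\le56\kappa^5\|E\|/s$. As $\Sigma$ commutes with $K$,
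\[
\Delta-\Sigma\Delta\Sigma=M^T(Z-\Sigma Z\Sigma)\,\Sigma M\Sigma .
\]
The average of the left-hand side over all signs is $P_E-\diag(P_E)$, which proves the estimate. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The order $\|E\|/s$ cannot be improved. Let $E$ be the symmetric coupling of Lemma~\ref{lem:clique} for an edge and a frequency attaining $s$. The derivative $X=\LL^{-1}(2E)$ of $P_{tE}$ at $t=0$ has zero diagonal blocks, and $\ep\le|v_i^*\LL(X)v_j|\le2s\|X\|$ by~\eqref{eq:phase}.
\end{remark}

% === CONCLUSION ===
\section{Conclusions}

For continuous-time LQ problems with couplings measured in the energy operator norm, the value function is insensitive to all admissible couplings of a given strength exactly when that strength is small compared to the structured stability radius. This holds uniformly over undirected graphs and subsystems. In the block-wise norm, the change forced by the existence of a destabilizing coupling weakens to order $1/\log k$. Whether the value function stays weakly coupled is a different matter: for bounded relative change, it is controlled by the separation $s$ of all pairs of distinct subsystems.

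We have not treated discrete time, directed coupling graphs or nonlinear systems. The best constants in~\eqref{eq:main}, and the worst rate of growth as $\ep\to r$, are also not determined here.

\section{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:real}:}
\begin{proof}
Let $f=(\iu\omega I-F_j)v$. As $F_j$ is Hurwitz, $f\ne0$ and hence $\omega\ne0$. With $N_j=-F_j-F_j^T$ we have
\[
v^*N_jv=2\re v^*f\le2\|f\|,\qquad v^Tf=\iu\omega\,v^Tv+\tfrac12v^TN_jv .
\]
Since $N_j$ is real and spd, $|v^TN_jv|\le v^*N_jv$. Therefore $|v^Tv|\le2\|f\|/|\omega|\le2/3$. After multiplying $v$ and $u$ by a common phase, $v^Tv\in[0,2/3]$. Then $v=p+\iu q$ with real orthogonal vectors $p,q$ and $\|p\|^2\ge\|q\|^2\ge1/6$. The matrix
\[
M=(\re u)\,p^T/\|p\|^2+(\im u)\,q^T/\|q\|^2
\]
satisfies $Mv=u$ and $\fnorm{M}^2\le6$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:radius}:}
\begin{proof}
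Let $E$ be admissible with $\|E\|<r$. By~\eqref{eq:smallgain}, the matrix $\iu\omega I-F-tE=(I-tE\Phi(\iu\omega))(\iu\omega I-F)$ is invertible for all $\omega\in\R$ and $t\in[0,1]$. Hence $F+E$ is Hurwitz.

Conversely, fix an edge $(i,j)$ and a frequency $\omega$, and let $\rho=\sqrt{\sigma_i\sigma_j}$. The matrix with the blocks $E_{ij}=\rho u_iv_j^*$ and $E_{ji}=\rho u_jv_i^*$ (a single block if $i=j$) has norm $\rho$. The vector $\sqrt{\sigma_j}\,v_i+\sqrt{\sigma_i}\,v_j$ is an eigenvector of $F+E$ for the eigenvalue $\iu\omega$. This proves the first claim. For $\omega=0$ the construction is real.

For the second claim let $(i,j)$ and $\omega$ attain $r$, with $\sigma_j\le\sigma_i$. Splitting $u_j$ into real and imaginary parts yields a real unit vector $u$ with $\|\Phi_j(\iu\omega)u\|\ge1/(\sqrt2\sigma_j)$. Thus $(\iu\omega I-F_j)v=\beta u$ for a unit vector $v$ and some $0<\beta\le\sqrt2\sigma_j$.

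If $|\omega|<3\beta$, then $\sigma_l(0)\le(1+3\sqrt2)\sigma_l(\omega)\le6\sigma_l(\omega)$ for $l=i,j$, and we use the construction above at frequency zero. Otherwise Lemma~\ref{lem:real} applies to $v$. If $i=j$, take $E_{jj}=\beta M$ with $Mv=u$; this is destabilizing and has norm at most $\sqrt{12}\,r$. If $i\ne j$, choose $M$ with $Mv=u_i$ and let $p=\re v_i$. Since $v_i^Tv_i\ge0$, we have $p^Tv_i=\|p\|^2\ge1/2$. Put
\[
E_{ij}=rM,\qquad E_{ji}=\frac{\beta\sigma_i}{r}\,\frac{up^T}{\|p\|^2}.
\]
These blocks are real, with norms at most $\sqrt6\,r$ and $2r$. The vector $v+(r/\sigma_i)v_i$ is an eigenvector of $F+E$ for the eigenvalue $\iu\omega$.
\end{proof}

\end{document}
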